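# Accelerated stochastic gradient descent in model generality without error accumulation or selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theorem of Dvinskikh, Tyurin, Gasnikov and Omelchenko for the fast gradient method with a random inexact model. In the new bound the model error does not accumulate, each term of the expected error is unimprovable, and large deviations are also controlled for strongly convex problems. The bound extends to the maximum of $m$ functions, each with its own random model, and taking the maximum creates no bias. For smooth functions with stochastic gradients and known values, this gives the single-function rate $O(LR^2/N^2+\sigma R/\sqrt N)$ for all $m\le e^N$. A lower bound shows that, for methods tolerating polynomially small oracle errors, this range of $m$ is sharp up to a factor $\ln N$ in the exponent.

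Bibliography: 18 titles.

## 1. Introduction

Consider the problem
$$f(x)=\max_{1\le i\le m}f_i(x)\to\min_{x\in Q\subseteq\mathbb R^n},\tag{1.1}$$
where the $f_i$ are convex and continuous, and $Q$ is closed and convex with Euclidean diameter at most $R$. Let $x_*$ be a solution and $f_*=f(x_*)$. The case $m=1$ is the usual convex problem.

Suppose that an oracle returns a random $(\delta,L)$-model of $f$, that is, a convex approximation with a lower error $\delta_1$ and an upper error $\delta_2$ (see [2], [3] and Section 3). By the main result of [1] (Theorem 6 there; Theorem 1 is its version for inexact gradients), $N$ steps of the fast gradient method give, with high probability,
$$f(x_N)-f_*=\tilde O\left(\frac{LR^2}{N^2}+\frac{\hat\delta_1}{\sqrt N}+\tilde\delta_1+N\hat\delta_2\right).\tag{1.2}$$
Here $\tilde\delta_1$ bounds the mean of $\delta_1$, $\hat\delta_1$ is its sub-Gaussian scale, and $\hat\delta_2$ is the scale of $\delta_2$. For strongly convex $f$, the improved rate is proved in [1] only in expectation.

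The last two terms of (1.2) do not decrease with $N$. The bias $\tilde\delta_1$ appears even when all the data are unbiased. For smooth $f_i$ with unbiased stochastic gradients of sub-Gaussian variance $\sigma^2$, the model of [1, §3.2.1] is the maximum of the noisy linearizations. This maximum selects the components whose noise is largest, so $\tilde\delta_1$ can be of order $\sigma R\sqrt{\ln m}$. We show in §3.3 that the methods of [1] do stall for this reason. With a constant batch size they need at least of order $\varepsilon^{-5/2}$ oracle calls to reach accuracy $\varepsilon$.

We replace (1.2) by the following bound, valid with probability at least $1-\gamma$, where $\ell=\ln(2/\gamma)$:
$$f(x_N)-f_*=O\left(\frac{LR^2}{N^2}+\hat\delta_1\sqrt{\frac\ell N}+\tilde\delta_1+R\sqrt{\frac{LD}N}+D\right),\qquad D=\hat\delta_2\left(1+\frac{\ln m+\ell}N\right).\tag{1.3}$$
The error levels in (1.3) are those of a *single component* $f_i$. For $m=1$, the hypotheses are those of (1.2), and the accumulating term is replaced by $D$ plus the geometric mean of $LR^2/N^2$ and $ND$. For $m\ge2$, we also use the values $f_i(x)$ and two-sided accuracy of the models. Both are available in the example of [1].

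Several special cases have been studied. For $m=1$ and a linear model, possibly with a composite term, accumulation is controlled by the intermediate gradient methods [4]. Their stochastic version [5] includes large deviations and restarts. Thus for $m=1$ our contribution is the passage to arbitrary random convex models.

For $m\ge2$ and exact gradients, acceleration is classical [7, §2.3]; see [8] for functional constraints. With stochastic gradients, the subgradient method has error $O((G+\sigma)R/\sqrt N)$, where $G$ is a Lipschitz constant of the $f_i$. The bounds for the primal-dual methods [9]–[11] contain a term of order at least $GR/N$, and their noise terms grow with $m$. The recent paper [12] uses an accelerated two-loop scheme for gradient-free problems with stochastic constraints; it is the closest work to our result on noisy values. We know of no earlier accelerated bound that is free of $G$ and whose leading noise term is free of $m$. The lower bound in terms of $m$ (Theorem 2, part 3) also appears to be new.

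The method uses several known devices. The coefficients $B_k$ come from [4], and the implicit update of the weights is that of the exponential multiplier method [14]. Two proximal steps from one centre are used in mirror-prox [9]. Independent samples for the multipliers and for the primal step are used in [10], [11]. Restarts on shrinking balls appear in [5], [6].

Section 2 states the results for stochastic gradients. Section 3 proves (1.3) and its strongly convex version for general models, deduces the upper bounds of Section 2, and proves the lower bounds.

## 2. Main results

All conditions on an oracle call are understood conditionally on everything that precedes the call. No independence between components is required. We put $\ell=\ln(2/\gamma)$ in bounds that hold with probability $1-\gamma$, and $\ell=0$ in bounds on the expectation. The letters $c,C$ denote positive absolute constants.

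**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient. A call at $x\in Q$ returns vectors $g_1,\dots,g_m$ with
$$\|\mathbb Eg_i-\nabla f_i(x)\|\le b,\qquad \mathbb E\exp\left(\|g_i-\nabla f_i(x)\|^2/\sigma^2\right)\le e.$$

**Assumption 2.** If $m\ge2$, a call also returns numbers $\tilde f_i(x)$ with $|\tilde f_i(x)-f_i(x)|\le\delta_0$. If $m=1$, no values are needed and we set $\delta_0=0$.

The example of [1] corresponds to $b=\delta_0=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Algorithm 1 of Section 3, which makes at most three calls per iteration, can be tuned to give the following.*

1. *With probability at least $1-\gamma$, and also in expectation,*
$$f(x_N)-f_*\le\frac{16LR^2}{N^2}+\frac{\sigma R}{\sqrt N}\left(29\sqrt{1+\frac{\ln m+\ell}N}+3\sqrt\ell\right)+bR+4N\delta_0.\tag{2.1}$$

2. *Let $b=\delta_0=0$, let $f$ be $\mu$-strongly convex with $0<\mu\le L$, and let $\|x_0-x_*\|\le R_0$. The set $Q$ may be unbounded. With restarts, any accuracy $\varepsilon\le\mu R_0^2/4$ is reached with probability at least $1-\gamma$ after a number of calls*
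$$O\left(\sqrt{\frac L\mu}\ln\frac{\mu R_0^2}\varepsilon+\frac{\sigma^2\ell}{\mu\varepsilon}+\ln\frac{2m}\gamma\right).$$

3. *Let $m\ge2$ and $b=0$. Instead of Assumption 2, let $\tilde f_i(x)$ be unbiased with $\mathbb E\exp((\tilde f_i(x)-f_i(x))^2/\sigma_0^2)\le e$. Then, with the offsets of §3.3, with probability at least $1-\gamma$ and also in expectation,*
$$f(x_N)-f_*=O\left(\frac{LR^2}{N^2}+(\sigma_0+\sigma R)\sqrt{\frac{\ln m+\ell}N}\right).\tag{2.2}$$

Let $b=\delta_0=0$. By (2.1), expected accuracy $\varepsilon$ costs
$$O\left(\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}+\ln 2m\right)\tag{2.3}$$
calls, so the number of functions enters only additively. Averaging $r$ calls replaces $\sigma^2$ by $O(\sigma^2/r)$ (see [15] and [1, Theorem 2]). Hence these calls can be arranged in $O(\sqrt{LR^2/\varepsilon}+\ln2m)$ parallel rounds.

**Theorem 2.** *For every randomized method making $N$ calls, and in each of the following settings, there is an admissible problem (in a suitable dimension) with the stated expected error.*

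1. *Under Assumptions 1 and 2 with $b=\delta_0=0$ and any $m$, the error is at least $c\,(LR^2/N^2+\sigma R/\sqrt N)$.*

2. *In the setting of Theorem 1, part 3, the error is at least $c\,\sigma_0\sqrt{\ln m/N}$.*

3. *Let $K\in\{1,\dots,N\}$ and $0<\rho\le\min\{(N+1)^{-3/2}/12,\ \sigma/(LR)\}$. Under Assumptions 1 and 2 with $b=\rho LR$ and $\delta_0=\rho LR^2$, the error is at least $cKLR^2/N^2$, provided that*
$$\ln m\ge C\left(\frac{K^3L^2R^2}{\sigma^2N^2}+KN\ln\frac1\rho\right).\tag{2.4}$$

Thus, in expectation, (2.1) with $b=\delta_0=0$ is optimal for $m\le e^N$, and (2.2) is optimal for $\sigma_0\ge\sigma R$.

To interpret part 3, take $\rho=N^{-3}/36$, so that $bR+4N\delta_0\le LR^2/N^2$. If $\sigma=LR/N^{3/2}$, the single-function rate is $LR^2/N^2$. It is attained for $\ln m=O(N)$, and no method attains it when $\ln m/(N\ln N)\to\infty$. If $N^{-3}\le\sigma/(LR)\le(N^3\ln N)^{-1/2}$, the logarithmic gap disappears: the rate $LR^2/N^2$ is attainable if and only if the term $\sigma R\sqrt{\ln m}/N$ in (2.1) is $O(LR^2/N^2)$.

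The proof of part 3 uses the small errors $b,\delta_0$ and noise that depends on the past. We do not determine the exact rate beyond this threshold, nor the optimal form of (2.2) for $0<\sigma_0<\sigma R$.

## 3. Model generality

Now let a call at $x\in Q$ return random continuous convex functions $\psi_i(\cdot,x)$, $i=1,\dots,m$, such that $\psi_i(x,x)=0$ and, for all $y\in Q$,
$$f_i(x)+\psi_i(y,x)-\delta_{1,i}(y,x)\le f_i(y)\le f_i(x)+\psi_i(y,x)+\frac L2\|y-x\|^2+\delta_{2,i}.\tag{3.1}$$
Here $L>0$, $\delta_{2,i}\ge0$ and $\delta_{1,i}(x,x)=0$. The functions $f_i$ need not be smooth.

**Assumption 3.** There are $b\ge0$ and $\nu,\hat\delta_2>0$ such that, for every $i$ and every $y\ne x$ determined before the call,
$$\mathbb E\delta_{1,i}(y,x)\le b\|y-x\|,\qquad\mathbb E\exp\frac{\delta_{1,i}(y,x)^2}{\nu^2\|y-x\|^2}\le e,\qquad\mathbb E\exp\frac{\delta_{2,i}}{\hat\delta_2}\le e.$$

For $m=1$, this follows from Assumptions 2–4 of [1], under which (1.2) is proved. The homogeneity required there gives $b=\tilde\delta_1/R$ and $\nu=\hat\delta_1/R$. The middle condition is not used for bounds in expectation.

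**Assumption 4.** If $m\ge2$, then $\delta_{1,i}(y,x)\le\frac L2\|y-x\|^2+\delta_{2,i}$ for all $i$ and all $y\in Q$.

For $\eta>0$ and a positive probability vector $\lambda$, put
$$S_\lambda(h)=\eta\ln\sum_{i=1}^m\lambda_ie^{h_i/\eta},\qquad h\in\mathbb R^m.$$

**Algorithm 1 (fast gradient method with two models).**

*Input:* $x_0\in Q$, $N$, $L$, a step bound $0<a\le N/(8L)$, and $\eta>0$.

Set $u_0=x_0$, $A_0=0$, $\lambda_0=(1/m,\dots,1/m)$. For $k=1,\dots,N$:

1. Put
$$\alpha_k=\min\Big\{\frac k{8L},a\Big\},\qquad A_k=A_{k-1}+\alpha_k,\qquad B_k=\max\{\alpha_k,4L\alpha_k^2\},$$
$$z_k(u)=\frac{\alpha_ku+(B_k-\alpha_k)x_{k-1}}{B_k},\qquad y_k=z_k(u_{k-1}).$$

2. Obtain the values at $x_{k-1}$, and the values and models $\psi_i$ at $y_k$. Define the offsets $c_{k,i}$ and the vector function $\phi_k$ by
$$c_{k,i}=B_k\tilde f_i(y_k)-(B_k-\alpha_k)\tilde f_i(x_{k-1}),\qquad \phi_{k,i}(u)=c_{k,i}+B_k\psi_i(z_k(u),y_k).\tag{3.2}$$

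3. Compute the point $v_k$ and the probability vector $\lambda_k$:
$$v_k=\arg\min_{u\in Q}\Big\{S_{\lambda_{k-1}}(\phi_k(u))+\frac14\|u-u_{k-1}\|^2\Big\},\qquad\lambda_{k,i}\propto\lambda_{k-1,i}\,e^{\phi_{k,i}(v_k)/\eta}.$$

4. Call the oracle at $y_k$ again to obtain models $\psi_i'$. Compute
$$u_k=\arg\min_{u\in Q}\Big\{B_k\sum_i\lambda_{k,i}\psi_i'(z_k(u),y_k)+\frac12\|u-u_{k-1}\|^2\Big\}.$$

5. Put $x_k=(A_{k-1}x_{k-1}+\alpha_kv_k)/A_k$.

*Output:* $x_N$.

For $m=1$, the offsets and $\eta$ do not affect the iterates. In that case we take $\psi'=\psi$, so one call per iteration suffices, and we use exact values in the analysis.

Since $\alpha_j\ge(j/k)\alpha_k$ for $j\le k$, we have $A_k\ge(k+1)\alpha_k/2\ge4L\alpha_k^2$. Also $\alpha_N=a$. Therefore
$$\alpha_k\le B_k\le A_k,\qquad \frac{L\alpha_k^2}{B_k}\le\frac14,\qquad A_N\ge\frac{aN}2,\qquad\frac1{A_N^2}\sum_{k=1}^N\alpha_k^2\le\frac a{A_N}\le\frac2N.\tag{3.3}$$
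In particular, $z_k$ maps $Q$ into $Q$. We will often use the identity $z_k(u)-y_k=\alpha_k(u-u_{k-1})/B_k$.

### 3.1. Fast gradient method for problems whose components admit a model

The weights $\lambda_k$ depend on the errors of the first model. The next lemma lets us measure these errors with the old weights $\lambda_{k-1}$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_m,q$ be convex on $Q$, let $v$ minimize $S_\lambda(\phi(u))+q(u)$ on $Q$, and let $\lambda_i^+\propto\lambda_ie^{\phi_i(v)/\eta}$. Then for all $i$, $u\in Q$ and $h\in\mathbb R^m$,*
$$\phi_i(v)+q(v)\le\eta\ln\frac{\lambda_i^+}{\lambda_i}+S_\lambda(h)+\langle\lambda^+,\phi(u)-h\rangle+q(u).$$

*Proof.* The function $S_\lambda$ is convex and nondecreasing in each argument, and its gradient at $\phi(v)$ is $\lambda^+$. Comparing $v$ with $v+t(u-v)$ for $t\in(0,1]$ gives
$$S_\lambda(\phi(v))\le S_\lambda\big(\phi(v)+t(\phi(u)-\phi(v))\big)+t(q(u)-q(v)).$$
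Differentiating at $t=0$, we get $\langle\lambda^+,\phi(v)\rangle+q(v)\le\langle\lambda^+,\phi(u)\rangle+q(u)$. The definition of $\lambda^+$ and the convexity of $S_\lambda$ give
$$\phi_i(v)-\eta\ln\frac{\lambda_i^+}{\lambda_i}=S_\lambda(\phi(v))\le S_\lambda(h)+\langle\lambda^+,\phi(v)-h\rangle.$$
Adding the two inequalities proves the lemma. ∎

Let $\Delta_k,\Delta_k'\in\mathbb R^m$ be the vectors of upper errors $\delta_{2,i}$ of the first and second models at iteration $k$. Put $d_{k,i}=B_k\delta'_{1,i}(z_k(x_*),y_k)$, where $\delta'_{1,i}$ is the lower error of the second model.

All we need from the offsets is that, for some numbers $\zeta_{k,i}$,
$$B_kf_i(y_k)-(B_k-\alpha_k)f_i(x_{k-1})\le c_{k,i}-\zeta_{k,i}\le\alpha_kf_*+d_{k,i}-B_k\psi_i'(z_k(x_*),y_k).\tag{3.4}$$
For the offsets (3.2), define $\zeta_{k,i}$ by equality on the left, so that $|\zeta_{k,i}|\le2B_k\delta_0$. The right inequality then follows from (3.1) and the convexity of $f_i$:
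$$B_k\big(f_i(y_k)+\psi_i'(z_k(x_*),y_k)\big)-d_{k,i}\le B_kf_i(z_k(x_*))\le\alpha_kf_*+(B_k-\alpha_k)f_i(x_{k-1}).$$

**Lemma 2.** *Under (3.1), (3.4) and Assumption 4,*
$$A_N(f(x_N)-f_*)\le\frac{R^2}2+\eta\ln m+W_1+W_2+W_3+W_4,$$
*where*
$$W_1=\max_i\sum_{k=1}^N(B_k\Delta_{k,i}-\zeta_{k,i}),\qquad W_2=\sum_{k=1}^NS_{\lambda_{k-1}}(B_k\Delta_k+\zeta_k),$$
$$W_3=\sum_{k=1}^NB_k\langle\lambda_k,\Delta_k'\rangle,\qquad W_4=\sum_{k=1}^N\langle\lambda_k,d_k\rangle.$$

*Proof.* Fix $k$ and $i$, and put $q(u)=\frac14\|u-u_{k-1}\|^2$. By (3.3),
$$B_kL\|z_k(u)-y_k\|^2\le q(u).\tag{3.5}$$
We have $A_kx_k=(A_k-B_k)x_{k-1}+B_kz_k(v_k)$. Convexity of $f_i$, the right inequality in (3.1), the left inequality in (3.4), and (3.5) give
$$\begin{aligned}A_kf_i(x_k)-A_{k-1}f_i(x_{k-1})&\le B_kf_i(z_k(v_k))-(B_k-\alpha_k)f_i(x_{k-1})\\&\le\phi_{k,i}(v_k)+q(v_k)+B_k\Delta_{k,i}-\zeta_{k,i}.\end{aligned}\tag{3.6}$$
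Apply Lemma 1 with $u=u_k$ and $h=B_k\Delta_k+\zeta_k$:
$$\phi_{k,i}(v_k)+q(v_k)\le\eta\ln\frac{\lambda_{k,i}}{\lambda_{k-1,i}}+S_{\lambda_{k-1}}(h)+\langle\lambda_k,\phi_k(u_k)-h\rangle+q(u_k).\tag{3.7}$$

Next we pass from the first model to the second. For all $j$ and $z\in Q$,
$$\psi_j(z,y_k)\le\psi_j'(z,y_k)+L\|z-y_k\|^2+\Delta_{k,j}+\Delta'_{k,j}.$$
For $m=1$ this is trivial. For $m\ge2$ it follows from the left inequality in (3.1) and Assumption 4 for $\psi_j$, together with the right inequality in (3.1) for $\psi_j'$. Taking $z=z_k(u_k)$ and using (3.5), we obtain
$$\langle\lambda_k,\phi_k(u_k)-h\rangle+q(u_k)\le\sum_j\lambda_{k,j}\Big(c_{k,j}-\zeta_{k,j}+B_k\Delta'_{k,j}+B_k\psi_j'(z_k(u_k),y_k)\Big)+\frac12\|u_k-u_{k-1}\|^2.$$
The objective in step 4 is 1-strongly convex. Its value at $u_k$ is therefore at most its value at $x_*$ minus $\frac12\|x_*-u_k\|^2$. With the right inequality in (3.4), this yields
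$$\langle\lambda_k,\phi_k(u_k)-h\rangle+q(u_k)\le\alpha_kf_*+\langle\lambda_k,B_k\Delta_k'+d_k\rangle+\frac12\|x_*-u_{k-1}\|^2-\frac12\|x_*-u_k\|^2.\tag{3.8}$$
Combine (3.6)–(3.8) and sum over $k$. The logarithms sum to $\eta\ln(m\lambda_{N,i})\le\eta\ln m$. Taking the maximum over $i$ completes the proof. ∎

We will use a standard fact about sub-Gaussian variables. If $\mathbb EX\le\beta$ with $\beta\ge0$, and $\mathbb Ee^{X^2/s^2}\le e$, then
$$\mathbb Ee^{tX}\le e^{t\beta+t^2s^2}\qquad(t\ge0).\tag{3.9}$$
For $ts\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. For $ts>1$, it follows from $tX\le t^2s^2/2+X^2/(2s^2)$.

**Theorem 3.** *Let (3.1) and Assumptions 2–4 hold. Run Algorithm 1 with*
$$D=\hat\delta_2\Big(1+\frac{\ln m+\ell}N\Big),\qquad a=\min\Big\{\frac N{8L},\frac R{\sqrt{24LDN}}\Big\},\qquad\eta=B_N\hat\delta_2.$$
*Then, with probability at least $1-\gamma$,*
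$$f(x_N)-f_*\le\frac{8LR^2}{N^2}+10R\sqrt{\frac{LD}N}+6D+bR+3\nu R\sqrt{\frac\ell N}+4N\delta_0.\tag{3.10}$$
*With $\ell=0$, the same bound holds for $\mathbb Ef(x_N)-f_*$.*

*Proof.* Replacing all $\zeta_{k,i}$ by zero changes $W_1+W_2$ by at most $4\delta_0\sum_kB_k\le4N\delta_0A_N$. This accounts for the last term of (3.10), and from now on $\zeta_k=0$.

Since $B_k\le B_N$, the conditional means of $e^{B_k\Delta_{k,i}/\eta}$ and $e^{B_k\Delta'_{k,i}/\eta}$ are at most $e$. The vector $\lambda_{k-1}$ is determined before the first model of iteration $k$ is drawn, and $\lambda_k$ before the second. For $m=1$, both equal 1. Moreover,
$$e^{W_1/\eta}\le\sum_i\prod_ke^{B_k\Delta_{k,i}/\eta},\qquad e^{W_2/\eta}=\prod_k\sum_i\lambda_{k-1,i}e^{B_k\Delta_{k,i}/\eta},\qquad e^{W_3/\eta}\le\prod_k\sum_i\lambda_{k,i}e^{B_k\Delta'_{k,i}/\eta}.$$
Successive conditioning gives
$$\mathbb Ee^{W_1/\eta}\le me^N,\qquad\mathbb Ee^{W_2/\eta}\le e^N,\qquad\mathbb Ee^{W_3/\eta}\le e^N.\tag{3.11}$$
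Put $W=W_1+W_2+W_3$. By Hölder's inequality, $\mathbb Ee^{W/(3\eta)}\le m^{1/3}e^N$. By Markov's inequality, with probability at least $1-\gamma/2$,
$$\eta\ln m+W\le3\eta(N+\ln m+\ell)=3B_NND.\tag{3.12}$$
By Jensen's inequality, (3.12) also holds in expectation with $\ell=0$.

The point $z_k(x_*)$ is determined before iteration $k$, and $B_k\|z_k(x_*)-y_k\|\le\alpha_kR$. Convexity of the exponential and (3.9) give
$$\mathbb Ee^{tW_4}\le\exp\Big(tbRA_N+t^2\nu^2R^2\sum_k\alpha_k^2\Big),\qquad t\ge0.$$
Optimizing over $t$ and using (3.3), we get $W_4/A_N\le bR+2\nu R\sqrt{2\ell/N}$ with probability at least $1-\gamma/2$. The first condition of Assumption 3 alone gives $\mathbb EW_4/A_N\le bR$.

Finally, $B_N\le a+4La^2$ and $A_N\ge aN/2$, so
$$\frac{R^2/2+3B_NND}{A_N}\le\frac{R^2}{aN}+24LaD+6D\le\frac{8LR^2}{N^2}+2\sqrt{24}\,R\sqrt{\frac{LD}N}+6D.$$
Lemma 2 now gives (3.10). ∎

### 3.2. Strongly convex problems

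**Theorem 4.** *Let (3.1) and Assumptions 2–4 hold with $\delta_0=0$ on a possibly unbounded $Q$. Suppose that $\|x_0-x_*\|\le R_0$ and $f(x)-f_*\ge\frac\mu2\|x-x_*\|^2$ on $Q$, where $0<\mu\le L$. Let*
$$\max\{60\hat\delta_2,\ 400b^2/\mu\}\le\varepsilon\le\mu R_0^2/4.$$
*Then Algorithm 1 with restarts reaches accuracy $\varepsilon$ with probability at least $1-\gamma$ after a number of iterations*
$$O\left(\sqrt{\frac L\mu}\ln\frac{\mu R_0^2}\varepsilon+\frac{L\hat\delta_2+\nu^2\ell}{\mu\varepsilon}+\ln\frac{2m}\gamma\right).$$

*Proof.* Put $J=\lceil\log_2(\mu R_0^2/(2\varepsilon))\rceil$ and $\bar x_0=x_0$. For $j=1,\dots,J$, put
$$\varepsilon_j=2^{J-j}\varepsilon,\qquad\gamma_j=2^{j-J-1}\gamma,\qquad\ell_j=\ln(2/\gamma_j),\qquad\Lambda_j=\ln m+\ell_j.$$
Let $Q_j$ be the intersection of $Q$ with the ball of radius $2\sqrt{\varepsilon_j/\mu}$ about $\bar x_{j-1}$. Stage $j$ runs the method of Theorem 3 on $Q_j$ from $\bar x_{j-1}$, with failure probability $\gamma_j$, for
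$$N_j=\left\lceil C\left(\sqrt{\frac L\mu}+\frac{L\hat\delta_2+\nu^2\ell_j}{\mu\varepsilon_j}+\sqrt{\frac{L\hat\delta_2\Lambda_j}{\mu\varepsilon_j}}+\frac{\hat\delta_2\Lambda_j}{\varepsilon_j}\right)\right\rceil\tag{3.13}$$
iterations. Its output is $\bar x_j$.

Suppose that $x_*\in Q_j$, which is true for $j=1$. With $R=4\sqrt{\varepsilon_j/\mu}$ and $D=\hat\delta_2(1+\Lambda_j/N_j)$, the right side of (3.10) equals
$$\frac{128L\varepsilon_j}{\mu N_j^2}+40\sqrt{\frac{LD\varepsilon_j}{\mu N_j}}+6D+4b\sqrt{\frac{\varepsilon_j}\mu}+12\nu\sqrt{\frac{\ell_j\varepsilon_j}{\mu N_j}}.$$
For large $C$, each of the five terms is at most $\varepsilon_j/5$. So with conditional probability at least $1-\gamma_j$ we have $f(\bar x_j)-f_*\le\varepsilon_j$. For $j<J$ this gives $\|\bar x_j-x_*\|^2\le4\varepsilon_{j+1}/\mu$, that is, $x_*\in Q_{j+1}$. The total failure probability is at most $\sum_j\gamma_j<\gamma$.

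Since $\ell_j\le(J-j+2)\ell$ and $\varepsilon_j=2^{J-j}\varepsilon$, the last three terms in (3.13) sum over $j$ to at most a constant times their values at $j=J$. It remains to use $\hat\delta_2\le\varepsilon$ and $\sqrt{L\hat\delta_2\Lambda_J/(\mu\varepsilon)}\le L\hat\delta_2/(\mu\varepsilon)+\Lambda_J$. ∎

### 3.3. Maximum of smooth functions

We first show that the bias in (1.2) is a property of the methods of [1] and not only of their analysis. A related bias is known in multi-objective optimization [13].

Let $Q=[-R/2,R/2]$ and $x_0=0$. Let each gradient carry independent $\mathcal N(0,\sigma^2/4)$ noise, and let the batch size be $r$. Take $f_i(x)=\theta x$ for all $i$, where $\theta=\sigma/(2\sqrt r)$. The averaged gradients $g_i$ have law $\mathcal N(\theta,\theta^2)$, so both signs occur among them with probability at least $1-2(6/7)^m$. In that case the model $\psi(y,0)=\max_ig_iy$ is nonnegative, and both algorithms of [1] stay at $0$. For $m\ge7\ln(4N)$, their error after $N$ steps equals $\sigma R/(4\sqrt r)$ with probability at least $1/2$. They therefore need batches of order $\varepsilon^{-2}$, while the worst-case number of iterations is at least of order $\varepsilon^{-1/2}$.

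*Proof of Theorem 1.* For $M\ge L$, put
$$\psi_i(y,x)=\langle g_i,y-x\rangle,\qquad\delta_{1,i}(y,x)=\langle g_i-\nabla f_i(x),y-x\rangle,\qquad\delta_{2,i}=\frac{\|g_i-\nabla f_i(x)\|^2}{2M}.$$
As in [1], Young's inequality gives $|\delta_{1,i}(y,x)|\le\frac M2\|y-x\|^2+\delta_{2,i}$. So (3.1) and Assumptions 3 and 4 hold with $2M$ in place of $L$, with $\nu=\sigma$, and with $\hat\delta_2=\sigma^2/(2M)$.

*Part 1.* Put $s^2=\sigma^2(1+(\ln m+\ell)/N)$ and $M=\max\{L,s\sqrt N/R\}$. Then $D=s^2/(2M)$, and the first three terms of (3.10) are
$$\frac{16MR^2}{N^2}+\frac{10sR}{\sqrt N}+\frac{3s^2}M\le\frac{16LR^2}{N^2}+\frac{29sR}{\sqrt N}.$$

*Part 2.* At stage $j$ of the proof of Theorem 4, use $M_j=\max\{L,30\sigma^2/\sqrt{\varepsilon\varepsilon_j}\}$. The product of the model constant and $\hat\delta_2$ equals $\sigma^2$, and
$$\frac{\hat\delta_2}{\varepsilon_j}\le\frac1{60}\sqrt{\frac\varepsilon{\varepsilon_j}},\qquad\sqrt{\frac{M_j}\mu}\le\sqrt{\frac L\mu}+\sqrt{\frac{30\sigma^2}{\mu\varepsilon}}\Big(\frac\varepsilon{\varepsilon_j}\Big)^{1/4}.$$
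In particular $60\hat\delta_2\le\varepsilon_j$, so the analysis of each stage is unchanged. Summing (3.13) gives the claim.

*Part 3.* Keep $M$ and $a$ as in part 1. Using the first call at $y_k$, replace the offsets by
$$c_{k,i}=\alpha_k\big(\tilde f_i(y_k)+\langle g_i,u_{k-1}-y_k\rangle\big).$$
Define $\zeta_{k,i}$ by $c_{k,i}-\zeta_{k,i}=\alpha_k\big(f_i(y_k)+\langle\nabla f_i(y_k),u_{k-1}-y_k\rangle\big)$. Since $\alpha_k(u_{k-1}-y_k)=(B_k-\alpha_k)(y_k-x_{k-1})$, the left inequality in (3.4) follows from convexity. The right one reduces to $f_i(y_k)+\langle\nabla f_i(y_k),x_*-y_k\rangle\le f_*$. So Lemma 2 applies.

Put $\bar\sigma=\sigma_0+\sigma R$. The variable $\zeta_{k,i}$ has conditional mean zero, and convexity of $e^{x^2}$ gives $\mathbb E\exp(\zeta_{k,i}^2/(a\bar\sigma)^2)\le e$. Take
$$\Lambda=\ln m+\ell,\qquad\eta_0=B_N\hat\delta_2,\qquad\eta=2\eta_0+a\bar\sigma\sqrt{N/\Lambda}.$$
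The Cauchy–Schwarz inequality, Jensen's inequality and (3.9) give, conditionally,
$$\mathbb Ee^{(B_k\Delta_{k,i}\pm\zeta_{k,i})/\eta}\le e^\kappa,\qquad \mathbb Ee^{B_k\Delta'_{k,i}/\eta}\le e^\kappa,\qquad\kappa=\frac{\eta_0}\eta+\frac{2a^2\bar\sigma^2}{\eta^2}.$$
Thus (3.11) holds with $e^{N\kappa}$ in place of $e^N$, now with the $\zeta_k$ retained. Inequality (3.12) becomes
$$\eta\ln m+W\le3\eta(N\kappa+\Lambda)\le6B_NND+9a\bar\sigma\sqrt{N\Lambda}.$$
The error is therefore at most twice the right side of (2.1) with $b=\delta_0=0$, plus $18\bar\sigma\sqrt{\Lambda/N}$. Since $\Lambda\ge\ln2$, this is (2.2). ∎

### 3.4. Lower bounds

We use one known result [16]. For every randomized method making $N$ exact value and gradient queries, there is a convex function with $L$-Lipschitz gradient, on a ball of diameter $R$ in sufficiently high dimension, on which the expected error is at least $cLR^2/N^2$.

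To bound a sum from below, it suffices to treat its terms separately. A bound for a random problem implies the same bound for some fixed problem.

**Theorem 5.** *Let $m=1$ and, without loss of generality, $b\le\nu$. For every randomized method that receives $N$ models, there is a problem satisfying (3.1) and Assumption 3 on which the expected error is at least*
$$c\left(\frac{LR^2}{N^2}+R\sqrt{\frac{L\hat\delta_2}N}+\hat\delta_2+bR\right).$$
*Thus, for $m=1$, every term of the expectation bound in Theorem 3 is optimal.*

*Proof.* The first term is the result just quoted. For the last term, take $Q=[-R/2,R/2]$, $f(x)=\pm bx/2$ with a random sign, and $\psi(y,x)=b|y-x|/2$. Then (3.1) holds with $\delta_1=b|y-x|$ and $\delta_2=0$. The model does not depend on the sign, so the mean error is $bR/4$.

For the middle terms we use a classical construction (cf. [17]). Let $n=4(N+1)$, $h=R/(2\sqrt n)$ and $Q=[-h,h]^n$. With independent random signs $s_j$, put
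$$f(x)=G\max_js_jx_j,\qquad G=\max\Big\{\frac{\hat\delta_2}{2h},\sqrt{\frac{L\hat\delta_2}2}\Big\}.$$
The oracle returns $\psi(y,x)=Gs_j(y_j-x_j)$ for an active index $j$. Then
$$0\le f(y)-f(x)-\psi(y,x)\le\min\{2Gh,\ 2G\|y-x\|\}\le\frac L2\|y-x\|^2+\hat\delta_2,$$
so the model is admissible.

To find $j$, the oracle scans the coordinates in order of decreasing $|x_j|$ and stops at the first with $s_jx_j\ge0$. If there is none, it has inspected all signs and takes any active index. Each newly inspected sign stops the scan with probability at least $1/2$, so a scan inspects at most two new signs on average. Treat the output as query $N+1$. By Markov's inequality, with probability at least $1/2$ some sign is never inspected. Then $f\ge0$ at the output, whereas $f_*=-Gh$. ∎

*Proof of Theorem 2, part 1.* Let all components coincide and receive the same answers. The first term is again the quoted result. For the second, let $f(x)=\langle\theta,x\rangle$ on the ball of radius $R/2$ about $0$ in $\mathbb R^n$, where $n=8N$. Let the gradient noise be $\mathcal N(0,\sigma^2I/(4n))$, which satisfies Assumption 1. Let $\theta\sim\mathcal N(0,h^2I)$ with $h^2=\sigma^2/(4nN)$.

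Give the method all $N$ gradients in advance. The posterior covariance of $\theta$ is then $h^2I/2$. The $N$ exact values are linear measurements, after which its trace is at least $(n-N)h^2/2$. So the final posterior mean $\hat\theta$ satisfies $\mathbb E\|\hat\theta\|^2\le4.5Nh^2$. On the other hand, $\mathbb E\|\theta\|\ge h\sqrt{n-1}\ge h\sqrt{7N}$. The mean error is at least
$$\frac R2\big(\mathbb E\|\theta\|-\mathbb E\|\hat\theta\|\big)\ge\frac{\sigma R}{23\sqrt N}.\qquad∎$$

*Proof of Theorem 2, part 2.* After rescaling, let $Q$ be the standard simplex in $\mathbb R^m$. For a uniformly random index $j$, put
$$f_i(x)=\theta(\mathbf 1_{i=j}-x_i),\qquad\theta=\sigma_0\sqrt{\ln m/(8N)}.$$
Then $f(x)-f_*=\theta(1-x_j)$. The gradients are exact, and the values carry independent $\mathcal N(0,\sigma_0^2/4)$ noise.

Let $\mathbb E_0$ refer to the problem with the indicator removed. The likelihood ratio of problem $j$ to that problem has second moment $\exp(4N\theta^2/\sigma_0^2)=\sqrt m$. For the output $\hat x$, the Cauchy–Schwarz inequality gives
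$$\frac1m\sum_j\mathbb E_j\hat x_j\le\frac{m^{1/4}}m\sum_j\sqrt{\mathbb E_0\hat x_j}\le m^{-1/4}.$$
So the mean error is at least $(1-2^{-1/4})\theta$. ∎

*Proof of Theorem 2, part 3.* We start from a smoothed maximum of linear functions, as in [18]. With exact gradients, one call would reveal $K$ of its hidden coordinates. We repeat each component so many times that its rare false gradients conceal the true gradients of the later components. One call then reveals only one hidden coordinate.

*Step 1: the functions.* After rescaling, $R=2$ and $Q$ is the unit ball in $\mathbb R^n$. Put
$$T=N+1,\quad G=\frac{KL}{12T^{3/2}},\quad\beta=\frac{G^2}L,\quad q=\Big\lceil\frac{4T}{\rho^2}\Big\rceil,\quad n=Tq,\quad j(t)=\Big\lceil\frac tK\Big\rceil.$$
The hypotheses give $L\rho\le\min\{G,\sigma/2\}$ and $4G\le L$. Split the coordinates into $T$ blocks of size $q$. Choose $s_t$ uniformly in block $t$, independently for $t=1,\dots,T$.

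For a vector $y$ of any length, let $\Phi(y)=\max_w\{\langle w,y\rangle-\frac\beta2\|w\|^2\}$, where $w$ ranges over probability vectors. The function $\Phi$ is convex, and $\max_ly_l-\beta/2\le\Phi(y)\le\max_ly_l$. Its gradient is the maximizer $w$ and is $1/\beta$-Lipschitz. An argument that is at least $\beta$ below the largest one has weight zero and can be deleted. Define
$$h_t(x)=-Gx_{s_t}-2\beta j(t),\qquad F_t=\Phi(h_K,h_{2K},\dots,h_{(j(t)-1)K},h_t).$$
Each $F_t$ is convex and $G$-Lipschitz, and its gradient is $L$-Lipschitz.

Given $x$ and $k$, let $\bar x$ be $x$ with the coordinates $s_k,\dots,s_T$ set to zero. For $t\ge k$, put $j=j(k)$ and $\tau(k,t)=\min\{t,jK\}$. At $\bar x$, the $j$-th argument of $F_t$ is $h_{\tau(k,t)}(\bar x)=-2\beta j$, and all later arguments have weight zero. Therefore
$$F_t(\bar x)=\Phi\big(h_K(x),\dots,h_{(j-1)K}(x),-2\beta j\big),\qquad\nabla F_t(\bar x)=-G\Big(\sum_{l<j}w_l\mathbf e_{s_{lK}}+w_j\mathbf e_{s_{\tau(k,t)}}\Big).\tag{3.14}$$
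Here $\mathbf e_s$ are the basis vectors. The value and the weights $w$ in (3.14) depend only on $x$, $k$ and $s_1,\dots,s_{k-1}$.

*Step 2: the components.* Put $p=\rho e^{-9G^2/\sigma^2}$ and $\pi=\frac12(p/n)^K$. Let $P_t$ be the law on $\{1,\dots,n\}$ that gives $s_t$ with probability $1-p$ and a uniform element otherwise. On words of length $t$, define
$$\Pi_t=P_{\tau(1,t)}\otimes\dots\otimes P_{\tau(t,t)}.$$
This law depends only on $s_1,\dots,s_t$. For $t<T$, let $\Pi_{t+1}^-$ be the marginal of $\Pi_{t+1}$ on the first $t$ letters, and put $\Pi_{T+1}^-=0$. For $t<T$, the laws $\Pi_{t+1}^-$ and $\Pi_t$ differ in at most $K$ factors, and each letter has probability at least $p/n$. Hence
$$\pi\Pi_{t+1}^-\le\Pi_t/2.\tag{3.15}$$

Given $s$, draw for each $i$ independently a level $t_i\in\{1,\dots,T\}$ and a word $\omega_i$ of length $t_i$, with
$$\mathbb P(t_i=t,\ \omega_i=\omega)=\pi^{t-1}\big(\Pi_t-\pi\Pi_{t+1}^-\big)(\omega).\tag{3.16}$$
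These numbers are nonnegative by (3.15). By telescoping, for every word $\omega$ of length $k$,
$$\mathbb P(t_i\ge k,\ \omega_i\text{ begins with }\omega)=\pi^{k-1}\Pi_k(\omega).\tag{3.17}$$
In particular, the total mass is 1. Set $f_i=F_{t_i}$. The problem is determined by $s$ and the levels, and the words are the internal randomness of the oracle.

*Step 3: the oracle.* Call the $k$-th query $x$ *regular* if $\|x-\bar x\|\le\rho$. If it is not regular, or if $t_i<k$, the oracle returns the exact value and gradient of $f_i$. Otherwise it returns (3.14) for $t=t_i$, with $s_{\tau(k,t_i)}$ replaced by the $k$-th letter of $\omega_i$.

Fix the problem. The words are then independent. By (3.15) and (3.16), the density of $\omega_i$ with respect to $\Pi_{t_i}$ varies by a factor of at most 2. So, given the past, its $k$-th letter differs from $s_{\tau(k,t_i)}$ with probability at most $2p$. The gradient error is at most $L\rho\le\sigma/2$ when the letter is correct, and at most $L\rho+2G\le3G$ otherwise. Consequently,
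$$\mathbb E\exp\frac{\|g_i-\nabla f_i(x)\|^2}{\sigma^2}\le e^{1/4}+2\rho\le e,\qquad\|\mathbb Eg_i-\nabla f_i(x)\|\le L\rho+4pG\le2L\rho=b.$$
The value error is at most $G\rho\le\delta_0$. Thus Assumptions 1 and 2 hold.

*Step 4: what the method learns.* Let $\mathcal I_k$ be generated by the random seed of the method, by $s_1,\dots,s_k$, and, for each $i$, by $\min\{t_i,k\}$ and the first $\min\{t_i,k\}$ letters of $\omega_i$. By (3.16) for $t<k$ and by (3.17), the law of these data given $s$ depends only on $s_1,\dots,s_k$. Hence $s_{k+1},\dots,s_T$ are independent of $\mathcal I_k$.

Consider an auxiliary run in which every query is answered as if it were regular, and treat the output as query $T$. By (3.14) and induction, the $k$-th query $x$ is $\mathcal I_{k-1}$-measurable and its answer is $\mathcal I_k$-measurable. Therefore
$$\mathbb E\|x-\bar x\|^2=\sum_{t\ge k}\mathbb Ex_{s_t}^2\le\frac1q.$$
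By Markov's inequality and a union bound, all $T$ queries are regular with probability at least $3/4$. On this event the auxiliary run coincides with the real one.

*Step 5: the error.* Since $T\le1/\rho$,
$$\ln(2\pi^{-N})=T\ln2+NK\Big(\frac{9G^2}{\sigma^2}+\ln\frac n\rho\Big)=O\Big(\frac{K^3L^2}{\sigma^2N^2}+KN\ln\frac1\rho\Big).$$
So (2.4) gives $m\ge2\pi^{-N}$. By (3.17), $\mathbb P(t_i=T)=\pi^N$, and level $T$ occurs with probability at least $1-e^{-2}>3/4$.

Thus, with probability at least $1/2$, level $T$ occurs and the output $\hat x$ is regular. Since $j(T)\le2T/K$, we then have
$$f(\hat x)\ge F_T(\hat x)\ge-G\rho-3\beta j(T)\ge-\frac G{4\sqrt T}-\frac G{2\sqrt T}.$$
At the point $T^{-1/2}\sum_t\mathbf e_{s_t}\in Q$, all the $F_t$ are at most $-G/\sqrt T$. The mean error is therefore at least $G/(8\sqrt T)=KL/(96T^2)$. ∎
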